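# Sharp Regulation Rates for Fractional-Order Interconnected Systems with Time-Varying Coefficients and Unknown Control Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast bounded inputs can drive the outputs of a Caputo strict-feedback interconnected system to zero, in the worst case over its time-varying control coefficients. The order is $\alpha\in(0,1)$, the longest subsystem has $n\ge2$ states, and the nonlinearities and interactions vanish at the origin. A coefficient located $k$ stages from the input has Hölder–Zygmund regularity $k\beta$, where $\beta=0$ means only continuous and bounded. For $\beta<\alpha$, the optimal rate is $t^{-p}$ with $p=n\alpha^2/((n-1)(\alpha-\beta))$. For $\beta=\alpha$, it is a stretched exponential $\exp(-\lambda t^\alpha)$, with $\lambda$ limited by the input bound. For $\beta>\alpha$, every exponential rate is attainable. The lower bounds hold for every bounded input, even one computed with full knowledge of the plant. They come from a linear chain with one coefficient arbitrarily close to $1$. The rates are attained by a decentralized state feedback that knows neither the control directions nor the nonlinearities.

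## I. Introduction

Strict-feedback systems with uncertain control coefficients are a basic model in nonlinear control. Nussbaum [2] showed that the sign of the input coefficient need not be known. For fractional-order plants, fuzzy backstepping designs aim at steering the tracking error into a neighborhood of zero [3], [4]. Liang, Zheng and Ahn [1] pursued this aim for interconnected Caputo systems in which every control coefficient, including the virtual ones, is unknown and time-varying. It is natural to ask whether the neighborhood can be replaced by convergence, and at what rate.

Some limitations of Caputo dynamics are known. Shen and Lam [5] studied the nonexistence of finite-time stable equilibria. Cong, Tuan and Trinh [6, Theorem 6] proved that, for a Lipschitz vector field vanishing at the origin, no nonzero solution is $O(t^{-b})$ with $b>\alpha$. These results concern the whole state. They do not limit a controlled output, which can vanish in finite time (Section VI). At integer order, recent work relates bounded-input regulation to the smoothness of exogenous signals [7] and to gain budgets [8].

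However, we know of no lower bound on the output decay of such Caputo systems that holds for all bounded inputs. The contributions of this paper are as follows.

1. We prove such a bound (Theorem 1). It is caused by the memory of the initial state together with the variation of a virtual control coefficient. With merely bounded coefficients, as in [1], the limiting rate is $t^{-n\alpha/(n-1)}$.
2. We show that the bound is sharp for nonlinear interconnected systems with arbitrary unknown control directions and bounded matched disturbances (Theorem 2). Thus the whole class admits exponential output regulation with bounded inputs if and only if $\beta>\alpha$.
3. We show that, if the nonlinearities need not vanish at the origin, convergence can be impossible for every bounded input (Proposition 1).

Section II gives the preliminaries and the problem. Section III states the lower bounds. Sections IV and V present the controller and its analysis. Section VI gives examples, and Section VII concludes.

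## II. Preliminaries and Problem Formulation

### A. Preliminaries

Fix $\alpha\in(0,1)$. The Caputo equation $\mathcal D^\alpha x=w$ means
$$x(t)=x(0)+I^\alpha w(t),\qquad I^\alpha w(t)=\frac1{\Gamma(\alpha)}\int_0^t(t-r)^{\alpha-1}w(r)\,dr .$$
Put $m(t)=t^{-\alpha}/\Gamma(1-\alpha)$, so that $I^\alpha m=1$. States are extended to $t<0$ by their initial values. We write $a\lesssim b$ or $a=O(b)$ if $|a|\le Cb$ with $C$ independent of time.

For $s>0$, let $\mathcal C^s=B^s_{\infty,\infty}(\mathbb R)$ be the Hölder–Zygmund space, with norm $\|\cdot\|_s$. For noninteger $s$ it is the usual Hölder space.

**Lemma 1 (see [12, Chs. 2, 4, 5]).** Fix an integer $l_0>s$. Then $b\in\mathcal C^s$ if and only if $b=\sum_{k\ge0}b_k$ with
$$\|b_k^{(l)}\|_\infty\le B\,2^{k(l-s)},\qquad 0\le l\le l_0,$$
and the infimum of such $B$ is an equivalent norm. The space $\mathcal C^s$ is an algebra. If $F:\mathbb R^d\to\mathbb R$ is smooth and $F(0)=0$, then $\|F(b)\|_s\le C\|b\|_s$, where $C$ depends on $F$, $s$ and a bound for $\|b\|_\infty$.

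We next separate recent from distant memory. Let $c_\alpha=\alpha/\Gamma(1-\alpha)$. Take a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Define
$$L_\delta z(t)=c_\alpha\int_\delta^1\frac{z(t)-z(t-r)}{r^{1+\alpha}}\chi(r)\,dr,\qquad Rz(t)=\int_0^\infty\big(z(t)-z(t-r)\big)\omega(r)\,dr,$$
where $\omega(r)=c_\alpha(1-\chi(r))r^{-1-\alpha}$, extended by zero to $r\le0$.

Call a continuous $z$ *admissible* if the $L_\delta z$ are bounded on compact sets, uniformly in $\delta$, and converge pointwise as $\delta\downarrow0$. The limit is denoted by $Lz$. Locally Lipschitz functions are admissible.

**Lemma 2 [13, §6.1].** If $\mathcal D^\alpha x=w$ with $w$ continuous, then $x$ is admissible and $w=Lx+Rx$ for $t>0$.

This is Marchaud's formula. It follows from the identity $L_\delta x+Rx=\int_0^\infty \Theta(r)w(t-\delta r)\,dr$ for $\delta<\frac12$. Here $w=0$ for $t\le0$, and $\Theta(r)=\frac{\sin\pi\alpha}{\pi r}(r^\alpha-(r-1)_+^\alpha)$ is a probability density.

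**Lemma 3.** There is $C=C(\alpha)$ such that:

(i) If $|v|\le B$ and $|v'|\le B/\delta$ on $[t-1,t]$, then $|Lv(t)|\le CB\delta^{-\alpha}$.

(ii) If $z$ is admissible and $|z|+|Lz|\le B$ on $[t-3,t]$, then $|z(t)-z(t-r)|\le CBr^\alpha$ for $0\le r\le1$.

*Proof:* See Appendix B.

### B. Problem formulation

As in [1], consider, for $i=1,\dots,N$,
$$
\begin{aligned}
\mathcal D^\alpha x_{i,j}&=g_{i,j}(t)x_{i,j+1}+\phi_{i,j}(x_{i,1},\dots,x_{i,j})+f_{i,j}(t,y),\qquad j<n_i,\\
\mathcal D^\alpha x_{i,n_i}&=g_{i,n_i}(t)u_i+\phi_{i,n_i}(x_{i,1},\dots,x_{i,n_i})+f_{i,n_i}(t,y)+d_i(t),
\end{aligned}\tag{1}
$$
with $y_i=x_{i,1}$ and $y=(y_1,\dots,y_N)$. Let $n=\max_i n_i\ge2$, and fix $\beta\ge0$.

**Assumption 1.** Each $g_{i,j}$ is continuous, bounded and bounded away from zero. If $\beta>0$ and $j<n_i$, it is the restriction of a function in $\mathcal C^{(n_i-j)\beta}$.

**Assumption 2.** Each $\phi_{i,j}$ is smooth and $\phi_{i,j}(0)=0$. Each $f_{i,j}$ is continuous, and $|f_{i,j}(t,y)|\le C_\rho|y|$ for all $t\ge0$, $\rho>0$ and $|y|\le\rho$.

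**Assumption 3.** Each $d_i$ is continuous and bounded.

**Remark 1.** The case $\beta=0$ corresponds to the coefficient assumption of [1], without the requirement of identical signs. The bound on $f_{i,j}$ follows from that of [1] when its bounding functions vanish at zero.

The aim is to make $y$ decay as fast as possible with bounded inputs. For $\beta<\alpha$, put
$$p=\frac{n\alpha^2}{(n-1)(\alpha-\beta)}.$$
For an arbitrary $\lambda>0$ and $t\ge0$, define
$$
Y(t)=\begin{cases}(1+t)^{-p},&\beta<\alpha,\\ \exp\big(-\lambda((1+t)^\alpha-1)\big),&\beta=\alpha,\\ e^{-\lambda t},&\beta>\alpha,\end{cases}\tag{2}
$$
and set $Y(t)=1$ for $t<0$.

## III. Lower Bounds for All Bounded Inputs

The obstruction already occurs in the linear chain
$$\mathcal D^\alpha x_1=g(t)x_2,\qquad \mathcal D^\alpha x_j=x_{j+1}\ \ (2\le j\le n),\qquad x_{n+1}=u,\quad y=x_1.\tag{3}$$

**Theorem 1.** Let $n\ge2$ and $0\le\beta\le\alpha$. There are $\varepsilon_0,c,C>0$, depending only on $\alpha,\beta,n$, with the following property. For each $\varepsilon\in(0,\varepsilon_0]$ there is $g\in C^\infty(\mathbb R)$ with
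$$\|g-1\|_\infty\le C\varepsilon,\qquad\text{and}\qquad \|g-1\|_{(n-1)\beta}\le C\varepsilon\ \text{ if }\beta>0,$$
such that the following holds for every initial state with $y(0)\ne0$, every $U>0$, and every measurable input with $|u|\le U$. Write $\mu=\varepsilon|y(0)|/\Gamma(1-\alpha)$.

(a) If $\beta<\alpha$, then
$$\limsup_{t\to\infty}t^p|y(t)|\ge c\,U(\mu/U)^{p/\alpha}.$$

(b) If $\beta=\alpha$, then
$$\limsup_{t\to\infty}\exp(7nUt^\alpha/\mu)\,|y(t)|=\infty .$$

*Proof:* See Appendix A.

**Remark 2.** The coefficient is chosen before the initial state, the input and its bound. The theorem therefore covers discontinuous, adaptive and noncausal controllers. For $\beta=0$, with $E=\limsup t^p|y(t)|$, it gives the trade-off $E^{n-1}U\ge c^{n-1}\mu^n$.

**Remark 3.** The exponent can be explained as follows. Keeping $y$ near zero forces $x_2\approx-y(0)m(t)/g(t)$. On a time scale $h$, the right side can vary by $t^{-\alpha}h^{(n-1)\beta}$, whereas a bounded input moves $x_2$ by $h^{(n-1)\alpha}$. These balance when $h^{(n-1)(\alpha-\beta)}=t^{-\alpha}$. The remaining output error is $h^{n\alpha}=t^{-p}$.

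**Proposition 1.** Add the constant $1$ to the right side of the first equation in (3). There are smooth $g$, arbitrarily close to $1$ in the supremum norm, for which no bounded input makes $y(t)\to0$, from any initial state.

*Proof:* See Appendix A.

This plant satisfies all assumptions of [1] with zero reference. Under those assumptions, the neighborhood of zero in [1] cannot be replaced by convergence, whatever the controller.

## IV. Decentralized Controller Design

Fix a subsystem, omit its index $i$, and write $\ell=n_i$. Define
$$h=Y^{1/(\ell\alpha)},\qquad \psi_j=h^{(\ell+1-j)\alpha},\quad 1\le j\le\ell+1 .$$
Thus $\psi_1=Y$, $\psi_{j+1}=\psi_jh^{-\alpha}$ and $\psi_{\ell+1}=1$. The function $h$ decreases to zero and $|h'|\lesssim h$. Hence its powers change by bounded factors over intervals of bounded length, and $\psi_j(t-r)=\psi_j(t)(1+O(r))$ for $0\le r\le1$.

Choose $\mathcal K\in C_c^\infty(1,2)$ with $\int\mathcal K=1$ and $\int r^l\mathcal K(r)\,dr=0$ for $1\le l<n$. If $\beta>0$, define the extrapolator
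$$Px(t)=\int_1^2\mathcal K(r)\,x(t-h(t)r)\,dr .$$
If $\beta=0$, put $P=0$. Changing variables and differentiating the kernel gives
$$|Px(t)|+h(t)|(Px)'(t)|\lesssim\sup_{[t-2h(t),\,t-h(t)]}|x|\quad\text{a.e.}\tag{4}$$
Finally, let
$$\mathcal N(e)=\frac{e}{1-e^2}\cos\frac{\pi}{1-e^2},\qquad |e|<1 .$$

**Step 1:** Set $z_1=x_1$.

**Step $j$ ($1\le j<\ell$):** With $c_j=1+|z_j(0)|$, set
$$e_j=\frac{z_j}{c_j\psi_j},\qquad \tau_j=Px_{j+1}+\psi_{j+1}\mathcal N(e_j),\qquad z_{j+1}=x_{j+1}-\tau_j.\tag{5}$$

**Step $\ell$:** With $c_\ell=1+|z_\ell(0)|$, set
$$e_\ell=\frac{z_\ell}{c_\ell\psi_\ell},\qquad u=\mathcal N(e_\ell).\tag{6}$$

The controller uses $\alpha,\beta,n,\ell$ and the subsystem's own states. Every $|e_j(0)|$ is less than $1$ by construction.

**Remark 4.** Nested normalized errors come from prescribed performance control [10]. The oscillating gain is of the kind used in funnel control [9]. Reusing delayed values as a feedforward term is the idea of time-delay control [11]. Here these devices are combined at the time scale dictated by Theorem 1.

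## V. Stability Analysis

**Theorem 2.** Under Assumptions 1–3, apply (5)–(6) in each subsystem of (1). For every initial state a closed-loop solution exists. Every maximal solution is defined on $[0,\infty)$ and satisfies
$$|y_i(t)|\le(1+|y_i(0)|)\,Y(t),\qquad \sup_{t\ge0}|u_i(t)|<\infty,\qquad x_{i,j}(t)\to0 .$$

We first prove three lemmas. Solutions are considered on intervals $[0,T)$ on which all $|e_{i,j}|<1$. There $|y|\lesssim Y$, so every interaction is $O(Y)$. Constants may depend on the plant and the solution.

Put $\tau_0=0$ and $x_{\ell+1}=u$. If $\tau_{j-1}$ is admissible, Lemma 2 gives, for $t>0$,
$$Lz_j=g_jx_{j+1}+F_j,\qquad F_j=\phi_j+f_j-Rx_j-L\tau_{j-1},\tag{7}$$
with $d$ added to $F_\ell$. For $j<\ell$, (5) gives
$$x_{j+1}=Px_{j+1}+\psi_{j+1}\big(\mathcal N(e_j)+c_{j+1}e_{j+1}\big).\tag{8}$$

**Lemma 4.** Let $0<g^-\le|g_j|\le g^+$ and $\eta=g^-/(8g^+)$. Let $z_j$ be admissible on $(-\infty,T)$, where $T\le\infty$, and put $q=Lz_j/\psi_{j+1}$. Suppose that for some $t_1\in[0,T)$ and some $C_0$,
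$$|q(t)-g_j(t)\mathcal N(e_j(t))|\le C_0+\eta\sup_{r\le t}|q(r)|,\qquad t_1<t<T.\tag{9}$$
Then $\sup|e_j|<1$ and $q$ is bounded.

*Proof:* Take a large integer $k$ with $(-1)^k=-\operatorname{sgn}g_j$. Put $\bar e=\sqrt{1-1/k}$ and $M=k\bar e$. Then $|\mathcal N|\le M$ on $[-\bar e,\bar e]$, and $g_j\mathcal N(\pm\bar e)=\mp|g_j|M$. For large $k$ we have $C_0\le g^+M$, and also $|e_j|<\bar e$ and $|q|\le g^+M$ up to time $t_1$.

As long as $|e_j|\le\bar e$, the finite quantity $S=\sup_{r\le t}|q(r)|$ satisfies $S\le2g^+M+S/2$. Hence $S\le4g^+M$.

Suppose that $|e_j|$ first reaches $\bar e$ at time $t$, and let $\sigma=\operatorname{sgn}e_j(t)$. By (9),
$$\sigma q(t)\le C_0-g^-M/2 .$$
On the other hand, for $0\le r\le1$,
$$\sigma\big(z_j(t)-z_j(t-r)\big)\ge c_j\bar e\big(\psi_j(t)-\psi_j(t-r)\big)\ge-C\psi_j(t)r .$$
Integration gives $\sigma q(t)\ge-C'$, with $C'$ independent of $k$. This is a contradiction for large $k$. ∎

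**Lemma 5.** Let $j<\ell$. Suppose that $z_j$ is admissible, $\sup|e_j|<1$ and $Lz_j=O(\psi_{j+1})$ on $(-\infty,T)$. Then $v=\psi_{j+1}\mathcal N(e_j)$ is admissible and $Lv=O(\psi_{j+2})$.

*Proof:* Evaluate the weights at $t$, and let $0\le r\le1$. Lemma 3(ii) gives $|z_j(t)-z_j(t-r)|\lesssim\psi_j(r/h)^\alpha$. Therefore
$$e_j(t)-e_j(t-r)=\frac{z_j(t)-z_j(t-r)}{c_j\psi_j}+O(r)=O\big(\min\{1,(r/h)^\alpha\}\big).$$
Taylor's formula for $\mathcal N$ yields
$$v(t)-v(t-r)=\frac{\mathcal N'(e_j(t))}{c_jh^\alpha}\big(z_j(t)-z_j(t-r)\big)+O\Big(\psi_{j+1}\big[r+\min\{1,(r/h)^{2\alpha}\}\big]\Big).$$
The remainder is absolutely integrable against $r^{-1-\alpha}dr$, with integral $O(\psi_{j+1}h^{-\alpha})$. The first term contributes $O(h^{-\alpha}|Lz_j|)$. Both are $O(\psi_{j+2})$. ∎

The memory terms need not be as small as the widths $\psi_j$, so we also keep track of their smoothness. If $\beta>\alpha$, we may decrease $\beta$ so that $\alpha<\beta<1$, without changing the controller. For $1\le j<\ell$, define
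$$
(s_j,a_j)=\begin{cases}\big((\ell-j)\beta,\ h^{(\ell-j)(\alpha-\beta)}\big),&\beta<\alpha,\\ \big(\beta+(\ell-1-j)\alpha,\ (1+t)^{-\alpha}\big),&\beta\ge\alpha .\end{cases}
$$
Each $a_j$ is a negative power of $1+t$. As $j$ increases, $a_j$ does not decrease and $s_j$ does not increase. Also $s_j\le(\ell-j)\beta<n$ and $s_j\le s_{j+1}+\alpha$. From (2) and $\ell\le n$,
$$(1+t)^{-\alpha}\le a_j\le1,\qquad a_jh^{s_j}\le\psi_{j+1}\lesssim a_j,\tag{10}$$
$$a_jh^{s_j-\alpha-s_{j+1}}=a_{j+1},\qquad a_{\ell-1}\sum_{1\le2^k\le1/h}2^{k(\alpha-\beta)}\lesssim1 .\tag{11}$$
The last sum is $O(h^{\beta-\alpha})$, $O(1+\log(1/h))$ or $O(1)$ in the three cases of (2), respectively.

For $j<\ell$, let $\mathcal F_j$ consist of the measurable functions $w$ on $(0,\infty)$ that are bounded on bounded intervals and satisfy the following condition.

- If $\beta=0$, then $w=O(\psi_{j+1})$.
- If $\beta>0$, then for each $W\ge1$ there is $C_W$ such that, for every sufficiently large $t_0$, some $b\in\mathcal C^{s_j}$ satisfies
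$$\|b\|_{s_j}\le C_Wa_j(t_0),\qquad |w-b|\le C_W\psi_{j+1}(t_0)\ \text{ on }[t_0-W,t_0].$$

By (10) and Lemma 1, $\mathcal F_j$ is a linear space whose members are $O(a_j)$. It contains all $O(\psi_{j+1})$ functions, and $\mathcal F_j\subset\mathcal F_{j+1}$. It is closed under division by $g_j$ and under smooth functions of several members that vanish at the origin.

**Lemma 6.** Let $w,x\in\mathcal F_j$, with $x$ continuous on $\mathbb R$ and constant for $t\le0$. Then:

(i) $Rx\in\mathcal F_j$.

(ii) $Pw-w=O(\psi_{j+1})$ for large $t$.

(iii) $LPx\in\mathcal F_{j+1}$ if $j+1<\ell$, and $LPx$ is bounded if $j+1=\ell$.

*Proof:* We have $Rx=(\int\omega)x-\omega*x$. Every derivative of $\omega$ is $O((1+|r|)^{-1-\alpha})$. Splitting the convolution at $r=t/2$ shows that $\omega*x$ and each of its derivatives are $O(a_j(t/2)+(1+t)^{-\alpha})=O(a_j(t))$. Multiplying by a smooth cutoff around the window proves (i).

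For $\beta=0$, (ii) and (iii) are immediate. Let $\beta>0$. Take the approximation $b=\sum b_k$ of $x$ on $[t_0-W-3,t_0]$, using Lemma 1 with $l_0=n+2$. Evaluate all weights at $t_0$, and put $\tilde b=\sum_{2^k\le1/h}b_k$. By (10), on this window,
$$x-\tilde b=O(\psi_{j+1}),\qquad \|\tilde b^{(l)}\|_\infty\lesssim\psi_{j+1}h^{-l}\quad(l=n,n+1).$$
The moment conditions on $\mathcal K$ give
$$P\tilde b(t)-\tilde b(t)=\int_1^2\!\!\int_0^1\mathcal K(r)\frac{(-h(t)r)^n(1-\rho)^{n-1}}{(n-1)!}\,\tilde b^{(n)}(t-\rho h(t)r)\,d\rho\,dr .$$
Together with (4), this shows that on $[t_0-W-1,t_0]$,
$$Px-\tilde b=O(\psi_{j+1}),\qquad (Px-\tilde b)'=O(\psi_{j+1}/h).$$
The first estimate does not use continuity of $x$, so it proves (ii).

By Lemma 3(i), $LPx=L\tilde b+O(\psi_{j+2})$ on $[t_0-W,t_0]$. The same lemma gives
$$\|(Lb_k)^{(l)}\|_\infty\lesssim a_j2^{k(l+\alpha-s_j)},\qquad l\le n+1 .$$
If $j+1<\ell$, Lemma 1 and (11) give $\|L\tilde b\|_{s_{j+1}}\lesssim a_{j+1}$. If $j+1=\ell$, then $s_j=\beta$, and the second part of (11) gives $\|L\tilde b\|_\infty\lesssim1$. ∎

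*Proof of Theorem 2:*

**Part 1: global existence.** On a time step shorter than the minimum of the delays $h$, the terms $Px_j$ are known continuous functions. The closed loop is then a Volterra equation with continuous right side on the open set where all $|e_{i,j}|<1$. The usual Schauder argument gives local existence and continuation.

Suppose that a maximal solution ends at $T<\infty$. Each $Px_j$ uses only values up to time $T-h(T)$, so it is bounded and Lipschitz on $(-\infty,T)$.

Assume that $x_1,\dots,x_j$ are bounded, and that $\tau_{j-1}$ is admissible with $L\tau_{j-1}$ bounded. This holds for $j=1$. Then $F_j$ is bounded, and (6)–(8) give (9), since $\psi_{j+1}$ is bounded below. Lemma 4 gives $\sup|e_j|<1$ and bounds $Lz_j$. If $j<\ell$, Lemmas 5 and 3(i) show that $\tau_j$ is admissible with $L\tau_j$ bounded, and (8) bounds $x_{j+1}$.

By induction, all right sides of (1) are bounded and all $|e_{i,j}|$ stay away from $1$. The solution therefore extends past $T$, a contradiction. Hence $T=\infty$, and every $z_j$ is admissible. The output bound follows from $|e_1|<1$.

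**Part 2: uniform bounds.** If $\ell=1$, then $F_1$ is bounded. Otherwise $x_1=O(Y)$, and Lemma 6(i) gives $x_1,F_1\in\mathcal F_1$.

Suppose that $j<\ell$ and $x_1,\dots,x_j,F_j\in\mathcal F_j$. Put $Q=Lz_j$ and $w=-F_j/g_j\in\mathcal F_j$. By (7),
$$x_{j+1}=Q/g_j+w.\tag{12}$$
Substituting this in (8) and using Lemma 6(ii), we obtain for large $t$
$$Q=g_j\psi_{j+1}\mathcal N(e_j)+g_jP(Q/g_j)+O(\psi_{j+1}).\tag{13}$$

For $\beta=0$ the middle term vanishes. For $\beta>0$, the function $1/g_j$ is uniformly continuous and $h\to0$. Hence
$$g_j(t)P(Q/g_j)(t)=PQ(t)+o(1)\sup_{[t-2,t]}|Q| .$$

The key point is that $PQ$ is controlled by $z_j$ itself. Write $PQ(t)=\int\mathcal K_t\,Lz_j$, where $\mathcal K_t(r)=h(t)^{-1}\mathcal K((t-r)/h(t))$. Admissibility allows us to transfer $L$ to the kernel:
$$PQ(t)=\int z_j(r)\;c_\alpha\!\int_0^1\frac{\mathcal K_t(r)-\mathcal K_t(r+\rho)}{\rho^{1+\alpha}}\chi(\rho)\,d\rho\,dr .$$
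Only $r\in[t-3,t]$ contributes, and $\|\mathcal K_t-\mathcal K_t(\cdot+\rho)\|_{L^1}\lesssim\min\{1,\rho/h\}$. Since $|z_j|<c_j\psi_j$, it follows that
$$PQ=O(\psi_jh^{-\alpha})=O(\psi_{j+1}).$$

Dividing (13) by $\psi_{j+1}$ now gives (9) for large $t$. Lemma 4 yields $\sup|e_j|<1$ and $Q=O(\psi_{j+1})$. By (12), $x_{j+1}\in\mathcal F_j$. Lemmas 5 and 6 then show that $F_{j+1}\in\mathcal F_{j+1}$ if $j+1<\ell$, and that $F_{j+1}$ is bounded if $j+1=\ell$.

At the last level, $Lz_\ell=g_\ell\mathcal N(e_\ell)+O(1)$. Lemma 4 gives $\sup|e_\ell|<1$, so $u$ is bounded. Finally, $x_{j+1}=O(a_j)\to0$ for $j<\ell$. ∎

**Remark 5.** The plant of Theorem 1 satisfies Assumptions 1–3. Thus, over this class, $O(t^{-p})$ cannot be improved to $o(t^{-p})$ when $\beta<\alpha$. When $\beta=\alpha$, the power $t^\alpha$ in (2) cannot be replaced by any function that grows faster.

**Remark 6.** The proof does not use the Nussbaum criterion [1, Theorem 1], which fails as stated on $[0,\infty)$. In its notation, $V\equiv0$, $g\equiv1$ and $\dot\delta=\zeta/(1+e^{\delta^2})$ satisfy the hypothesis, although $\delta\to\infty$.

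## VI. Examples

### A. Explicit rates

Take $\alpha=0.8$, as in the numerical example of [1]. The table gives the worst-case rates when the first coefficient has regularity $(n-1)\beta$.

| $n$ | Regularity of the first coefficient | Rate with bounded input |
|---|---|---|
| 2 | continuous and bounded | $t^{-1.6}$ |
| 2 | $\mathcal C^{0.4}$ | $t^{-3.2}$ |
| 2 | $\mathcal C^{0.8}$ | $\exp(-\lambda t^{0.8})$ |
| 2 | Lipschitz | every exponential |
| 3 | $\mathcal C^{1.2}$ | $t^{-4.8}$ |

The last row shows that a bounded derivative does not suffice for exponential regulation in longer chains.

### B. Memory and time variation are both needed

If $\alpha=1$, any stabilizing linear feedback for the integrator chain also stabilizes (3) exponentially when $\|g-1\|_\infty$ is small.

If $\alpha<1$ and $g\equiv1$, then $y=y^0+I^{n\alpha}u$, where
$$y^0(t)=\sum_{j=1}^n\frac{x_j(0)\,t^{(j-1)\alpha}}{\Gamma(1+(j-1)\alpha)}.$$
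Let $u$ be the Riemann–Liouville derivative of order $n\alpha$ of $(\chi-1)y^0$. This input is smooth and $O(t^{-\alpha})$ at infinity. It gives $y=\chi y^0$, which vanishes for $t\ge1$.

## VII. Conclusion

For the class (1), the worst-case output decay under bounded inputs changes from algebraic to stretched exponential at $\beta=\alpha$, and exponential decay is attainable beyond that value. Ignorance of the plant and of its control directions does not change these exponents.

The results identify exponents, not optimal constants. The controller needs exact state measurements and has gains that grow with time. Its input bound depends on the plant and the initial state. The effects of measurement noise and of a prescribed saturation level are not treated here.

## Appendix A: Proofs of Theorem 1 and Proposition 1

Put $\kappa=(n-1)\alpha$ and $\gamma=(n-1)\beta$. In Parts 1 and 2, constants depend only on $\alpha,\beta,n$. Integrals that involve $m$, a state or the input are over $(0,\infty)$.

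**Part 1: test functions.** Let $D_-^a$, $a\in\mathbb R$, be the right-sided Liouville operators on smooth functions that vanish for large $t$ [13, §5]. For $a<0$,
$$D_-^a\theta(t)=\frac1{\Gamma(-a)}\int_t^\infty(r-t)^{-a-1}\theta(r)\,dr,\tag{14}$$
and $D_-^{a+1}=-\frac d{dt}D_-^a$. These operators form a group. To the left of the support of $\theta$, formula (14) holds for every real $a$. Let $D_+^a$ be the adjoint, left-sided operator.

If $\mathcal D^\alpha x=w$, then $x=I^\alpha(w+x(0)m)$. Fubini's theorem gives
$$\int x\,D_-^\alpha\theta=\int(w+x(0)m)\,\theta.\tag{15}$$
Splitting Marchaud's integral at $\delta$ gives
$$\|D_-^\alpha v\|_{L^1}\le C\big(\delta^{-\alpha}\|v\|_{L^1}+\delta^{1-\alpha}\|v'\|_{L^1}\big).\tag{16}$$

Choose $\zeta\in C_c^\infty(-1,1)$ and $r_0\in(0,1)$ with $D_+^\kappa\zeta\ge1$ on $[-r_0,r_0]$. For integer $\kappa$, take a multiple of $t^\kappa$ near zero. Otherwise, take a suitable multiple of a nonnegative bump in $(-1,0)$. Choose also $\vartheta\in C_c^\infty(-r_0,r_0)$ with $\vartheta\ge0$ and $\int\vartheta=1$.

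For an integer $K\ge1$ and $T\ge4$, put
$$\theta(t)=2^K\vartheta(2^K(t-T)),\qquad\theta_j=D_-^{(n-j)\alpha}\theta\quad(1\le j\le n).$$
Scaling and (14) give
$$\|D_-^a\theta\|_{L^1}=C_a2^{Ka}\ \ (a\ge0),\qquad |D_-^a\theta(t)|\le C_a(T-t)^{-a-1}\ \ (t\le T-2,\ a\in\mathbb R).\tag{17}$$

**Part 2: construction of $g$.** Let $S_K=\{K\}$ if $\beta<\alpha$, and $S_K=\{0,\dots,K\}$ if $\beta=\alpha$. Define a burst and its strength by
$$B(t)=\varepsilon\sum_{k\in S_K}2^{-k\gamma}\zeta(2^k(t-T)),\qquad A_K=\sum_{k\in S_K}2^{k(\kappa-\gamma)}.$$
Thus $A_K=2^{K(\kappa-\gamma)}$ in the first case and $A_K=K+1$ in the second. Also $|B|\le C\varepsilon$ and $|B'|\le C\varepsilon2^K$.

For every smooth $\xi$ on $[T-1,T+1]$,
$$\int B\theta_1\ge\varepsilon A_K,\qquad\Big|\int\xi B\theta_1\Big|\le C\varepsilon A_K\|\xi\|_{C^n[T-1,T+1]}.\tag{18}$$
Indeed, $\int\xi B\theta_1=\int\theta\,D_+^\kappa(\xi B)$. Rescale the $k$th summand by $2^k$. The first bound follows from the choice of $\zeta$. The second follows from $|D_+^\kappa v|\le C\|v\|_{C^n}$ on $[-1,1]$, for $v$ supported there.

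Let $(\rho_\nu)$ list every positive rational infinitely often. Inductively choose $K_\nu$, and define $T_\nu$ by
$$A_{K_\nu}=\rho_\nu T_\nu^\alpha.\tag{19}$$
Let $B_\nu$ be the corresponding burst and $B_\nu^-=\sum_{\nu'<\nu}B_{\nu'}$. Take $K_\nu$ so large that $T_\nu\ge2T_{\nu-1}+4$, where $T_0=0$, and that the test function with parameters $(K_\nu,T_\nu)$ satisfies
$$\int m|B_\nu^-\theta_1|+\|D_-^\alpha(B_\nu^-\theta_1)\|_{L^1}\le1/\nu.\tag{20}$$
This is possible by (16) and (17). The function $B_\nu^-$ is already fixed and has compact support, on which $\theta_1$ and $\theta_1'$ tend to zero as $T_\nu\to\infty$.

Put $G=1+\sum_\nu B_\nu$ and $g=1/G$. The bursts have disjoint supports, so $G$ is smooth and $\|G-1\|_\infty\le C\varepsilon$. If $\beta>0$, grouping the terms by $k$ and applying Lemma 1 gives $\|G-1\|_\gamma\le C\varepsilon$. For small $\varepsilon_0$, the same bounds hold for $g-1$.

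**Part 3: the inequality.** We may assume $y(t)\to0$, since otherwise both conclusions are trivial. Apply (15) to $x_j$ with test function $\theta_j$ for $j\ge2$, and to $x_1$ with test function $G\theta_1$. The intermediate states cancel, leaving
$$\int y\,D_-^\alpha(G\theta_1)=\int u\theta+\sum_{j=1}^nx_j(0)\int m\theta_j+y(0)\int m(G-1)\theta_1.\tag{21}$$

Fix a positive rational $\rho$, and let $\nu\to\infty$ along the indices with $\rho_\nu=\rho$. Omit the index $\nu$. Later bursts do not meet the support of $\theta_1$. By (20), the earlier bursts contribute $o(1)$ to both sides of (21).

On the right side, $|\int u\theta|\le U$, and by (17),
$$\int m\theta_j=D_-^{(n-j+1)\alpha-1}\theta(0)=O(T^{-(n-j+1)\alpha}).$$
Using (18) with $\xi=m-m(T)$, and then (19), we obtain
$$\int mB\theta_1\ge\varepsilon A_K\big(m(T)-CT^{-\alpha-1}\big)=\frac{\varepsilon\rho}{\Gamma(1-\alpha)}-o(1).$$

On the left side, split the integral at $T/2$. For $0\le t\le T/2$, formulas (14), (17) and (18) give
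$$|D_-^\alpha((1+B)\theta_1)(t)|\le C\big(T^{-n\alpha-1}+A_KT^{-\alpha-1}\big)\le C(1+\rho)/T .$$
Since $y\to0$, this part of the integral is $o(1)$. For the remaining part, (16) with $\delta=2^{-K}$ gives
$$\|D_-^\alpha((1+B)\theta_1)\|_{L^1}\le C_12^{Kn\alpha},$$
where $C_1$ depends only on $\alpha,\beta,n$. Consequently,
$$\mu\rho\le U+C_12^{Kn\alpha}\sup_{t\ge T/2}|y(t)|+o(1).$$

Choose $\rho\in[2U/\mu,3U/\mu]$. For all large $\nu$ in the subsequence,
$$\sup_{t\ge T/2}|y(t)|\ge\frac{U}{2C_1}\,2^{-Kn\alpha}.\tag{22}$$

If $\beta<\alpha$, then (19) gives $2^{Kn\alpha}=\rho^{p/\alpha}T^p$. Multiplying (22) by $(T/2)^p$ proves (a).

If $\beta=\alpha$, then (19) gives $2^{Kn\alpha}\le\exp(3nUT^\alpha/\mu)$. Since $t^\alpha\ge T^\alpha/2$ for $t\ge T/2$, (22) proves (b). ∎

*Proof of Proposition 1:* Use the construction with $\beta=0$, but drop (19). Let $K_\nu$ take every positive integer value infinitely often. Choose $T_\nu\ge2T_{\nu-1}+4$ so large that (20) holds and $\int|B_\nu^-\theta_1|\le1/\nu$.

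The added constant contributes $\int_0^\infty G\theta_1$ to the right side of (21). Suppose that $y\to0$ and $|u|\le U$, and pass to a subsequence with $K$ fixed. The estimates in Part 3 show that the left side and all terms containing $m$ tend to zero. Also $\int_0^\infty\theta_1=D_-^{\kappa-1}\theta(0)\to0$. By (18), the new term is therefore at least $\varepsilon2^{K\kappa}-o(1)$. Hence $\varepsilon2^{K\kappa}\le U$ for every $K$, which is impossible. ∎

## Appendix B: Proof of Lemma 3

For (i), integrate $|v(t)-v(t-r)|\le B\min\{2,r/\delta\}$ against $r^{-1-\alpha}$.

For (ii), we use the doubling of variables of Ishii and Lions [14]. Normalize $B=1$ and move the right endpoint to $0$. For $A\ge4$, consider
$$\Phi(t,s)=z(t)-z(s)-A(t-s)^\alpha+3t,\qquad-2\le s\le t\le0 .$$
Suppose that its maximum is positive and is attained at $(t,s)$. Then $t>-2/3$, and $d=t-s$ lies in $(0,\frac12)$. Put
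$$\Delta(r)=z(t)-z(t-r)-z(s)+z(s-r).$$

Comparison with $(t-r,s-r)$ gives $\Delta(r)\ge-3r$ for $r\le\frac12$. For $\frac12\le r\le1$ we have $\Delta(r)\ge-4$. For $r\le d$, comparison with $(t-r,s)$ and $(t,s-r)$ gives
$$\Delta(r)\ge A\big[2d^\alpha-(d-r)^\alpha-(d+r)^\alpha\big]-3r .$$
Therefore
$$2\ge Lz(t)-Lz(s)\ge c_\alpha A\int_0^1\frac{2-(1-\rho)^\alpha-(1+\rho)^\alpha}{\rho^{1+\alpha}}\,d\rho-C .$$
The integral is positive by strict concavity, so this is impossible for large $A=A(\alpha)$. Thus $\Phi(0,s)\le0$. Applying the same argument to $-z$ completes the proof. ∎
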